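\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title[Two agents suffice if their diffusions differ]{Two Agents Suffice for Discrete Consensus-Based Optimization if Their Diffusions Differ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37H15, 65K10, 90C56}
\keywords{Consensus-based optimization, mixed diffusions, linear convergence, premature convergence}

\begin{document}

\begin{abstract}
Discrete Consensus-Based Optimization (DCBO) allows anisotropic and isotropic agents in the same swarm. We ask whether such a mixture can do anything that neither kind of agent can do alone, and show that it can, already for two agents. Two agents of the same kind converge to a given minimizer with probability zero, whatever the objective and the parameters. In every dimension $d\ge2$, one agent of each kind converges almost surely and linearly to the exact minimizer of every smooth strongly convex function, for an open set of parameters that does not depend on the function. When both update rules are contracting, success and premature convergence are separated by the sign of a single Lyapunov exponent. For unit drift we compute this exponent. The limiting threshold in high dimension is that the product of the two noise intensities equals one. Above it, the pair needs $\tilde O(d\kappa)$ function evaluations per digit of accuracy, where $\kappa$ is the condition number, and the dependence on $d$ is optimal up to logarithms. We also treat smooth non-convex objectives.
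\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We consider the problem
\[
\min_{x\in\R^d}f(x)
\]
when only values of $f$ are available. Consensus-based optimization (CBO) \cite{PTTM} approaches it with $N$ agents that drift towards a common point, under a noise that vanishes at that point. In the DCBO model of Byeon, Ha and Won \cite{BHW}, the common point $p_n$ is the position of the best agent, and ties go to the smallest index. Each agent follows one of the two rules
\begin{subequations}\label{update}
\begin{align}
x^i_{n+1}&=x^i_n+\gamma^1(p_n-x^i_n)+\gamma^2(p_n-x^i_n)\odot\eta^i_n,\label{aniso}\\
x^i_{n+1}&=x^i_n+\bar\gamma^1(p_n-x^i_n)+\bar\gamma^2\|p_n-x^i_n\|\,\eta^i_n/\sqrt d,\label{iso}
\end{align}
\end{subequations}
called anisotropic and isotropic. Here $\odot$ is the entrywise product, and the $\eta^i_n$ are independent standard Gaussian vectors. We abbreviate
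\[
a_1=1-\gamma^1,\quad s_1=\gamma^2,\quad a_2=1-\bar\gamma^1,\quad s_2=\bar\gamma^2,
\qquad a_i\in[0,1),\quad s_i>0.
\]

An unusual feature of \cite{BHW} is that both rules may occur in one swarm, and its experiments assign each rule to half of the agents. Its proofs, however, treat the rules one at a time, so they do not show what the mixture contributes. We therefore ask:
\begin{quote}
\emph{Can a mixed swarm solve problems that no unmixed swarm of the same size can solve, however the latter is tuned?}
\end{quote}
We answer this for $N=2$. This is the smallest possible swarm, since a single agent never moves.

\begin{definition}
A swarm with $N=2$ is a \emph{pure pair} if both agents follow the same rule in \eqref{update}. It is a \emph{mixed pair} if agent $1$ follows \eqref{aniso} and agent $2$ follows \eqref{iso}. The best agent is the \emph{leader}, and the other is the \emph{follower}. A sequence $z_n$ converges \emph{linearly} to $x^*$ if $\limsup_n n^{-1}\log\|z_n-x^*\|<0$.
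\end{definition}

The leader stays in place, so an iteration costs one evaluation of $f$, and $f(p_n)$ is non-increasing. Relative to a fixed leader, the two rules have Lyapunov exponents
\[
\lambda_1=\E\log|a_1+s_1\zeta|,\qquad
\lambda_2=\E\log\|a_2e_1+s_2\xi/\sqrt d\|,
\]
where $\zeta\sim\mathcal N_1(0,1)$, $\xi\sim\mathcal N_d(0,I)$ and $e_1$ is a unit vector. Let $\mathcal P(\mu,L)$ be the class of functions with $L$-Lipschitz gradient that satisfy, for some $x^*$,
\begin{equation}\label{PL}
\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2\mu}\|\nabla f(x)\|^2,\qquad x\in\R^d.
\end{equation}
These are the quadratic growth and Polyak--{\L}ojasiewicz inequalities. They hold for $\mu$-strongly convex functions, but do not require convexity. Our results are summarized as follows.

\begin{theorem}[Summary]\label{T1}\
\begin{enumerate}
\item For every Borel function $f$, every $x^*\in\R^d$ and all parameters, the agents of a pure pair both converge to $x^*$ with probability zero. The event that $p_n\to x^*$ linearly also has probability zero.
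\item Consider a mixed pair with $\lambda_1,\lambda_2<0$. There is a number $\Lambda$, depending only on $d$ and the parameters, with the following properties. If $\Lambda>0$, then for every $f\in\mathcal P(\mu,L)$, almost surely
\begin{equation}\label{rate}
\limsup_{n\to\infty}\frac1n\log\max_{i=1,2}\|x^i_n-x^*\|
\le-\frac1{C\,d\kappa\log^C(ed\kappa)},\qquad\kappa=\frac L\mu,
\end{equation}
where $C$ does not depend on $f$ or the initial data. If $\Lambda<0$, then $\PP[\lim_nf(p_n)>\min f]>0$ for every strongly convex $f$ with Lipschitz gradient.
\item For every $d\ge2$ and all $a_1,a_2\in[0,1)$, there is a non-empty open set of $(s_1,s_2)$ on which $\lambda_1,\lambda_2<0<\Lambda$.
\item If $a_1=a_2=0$, then $\Lambda=\log(s_1s_2)-\chi_d$, where $\chi_d\ge0$ and $\chi_d\to0$. If moreover
\begin{equation}\label{window}
s_1<s_*:=e^{-\E\log|\zeta|}\approx1.887,\qquad s_2<1,\qquad s_1s_2>1,
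\end{equation}
then \eqref{rate} holds for all large $d$, with $C$ independent of $d$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. The vector between the two agents serves as a step size. In a pure pair its size evolves without regard to $f$, so it cannot track the distance to the minimizer. In a mixed pair, the rule that acts on this vector changes each time the follower overtakes the leader. Anisotropic steps make the coordinates unequal, which raises the Euclidean norm relative to their geometric mean. Isotropic steps spread that norm over all coordinates again. Frequent overtaking can therefore lengthen the vector, although each rule alone shrinks it. The result is a success-based step-size control that is written into neither rule.

The paper makes three contributions. It separates mixed from pure swarms. It proves exact linear convergence for an unmodified CBO algorithm with the least possible number of agents, with a sharp threshold on the parameters. Finally, it gives a complexity bound that is nearly linear in $d$ and logarithmic in the accuracy, without separability of $f$.

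Section \ref{sec:2} reviews earlier work and collects elementary estimates. Section \ref{sec:3} treats pure pairs. Section \ref{sec:4} defines $\Lambda$ and studies its sign. Section \ref{sec:5} proves the dichotomy for mixed pairs, and Section \ref{sec:6} concludes.

\medskip
\textbf{Notation and assumptions.} The initial positions are independent and have densities. There is no projection, restart or termination rule. We write $\F_n$ for the history up to the positions at time $n$, and $y_{n,j}$ for the $j$-th coordinate of a vector $y_n$. Positive constants $c,C$ may change from line to line. They depend only on $a_i,s_i$ and on the numbers $\pi_0,m,\ell$ in \eqref{pi0} and \eqref{H}. Constants with any further dependence on $d$ are written $c_d,C_d$. None of them depends on $f$ or on the positions.

\section{Preliminaries}\label{sec:2}

\subsection{Previous results}

Isotropic noise appears in \cite{PTTM} and anisotropic noise in \cite{CJLZ}. For finite swarms, consensus is proved under various conditions in \cite{KHJK,GHN,BHW}, but consensus does not identify the limit. Optimization guarantees usually come from mean-field estimates, and require $N$ to grow as the tolerance $\varepsilon$ decreases \cite{FKR}. This remains so for the variants with non-vanishing noise in \cite{BDP,FHKM}. For separable objectives, which may be multimodal, Bonandin, Riedl and Veneruso \cite{BRV} obtain a complexity linear in $d$, with $N$ of order $\varepsilon^{-2}$; see also \cite{FR}. The success probability and the restart guarantee in \cite{BHW} rest on an initial sample falling near the minimum. We know of no earlier theorem in which a fixed finite CBO swarm, with constant parameters and no restarts, converges almost surely to the exact minimizer, nor of one that separates mixed from pure swarms.

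The closest convergence results concern algorithms with an explicit step-size rule. For the $(1+1)$ evolution strategy, Auger and Hansen \cite{AH} identified growth of the step size on linear functions as a sufficient condition for linear convergence. Morinaga, Fukuchi, Sakuma and Akimoto \cite{MFSA} proved a rate of order $1/(d\kappa)$ on strongly convex functions in high dimension; see \cite{GRVZ} for direct search. Our rate \eqref{rate} matches theirs up to logarithms. We borrow from this literature the test on linear functions and the use of a potential that penalizes a badly scaled step \cite{AAG,MFSA}. Those theorems do not apply to DCBO, which has no step-size rule and whose anisotropic proposals can be arbitrarily degenerate. Stagnation of small particle swarms at non-optimal points was proved in \cite{LW}.

It is well known that switching between stable systems can cause growth \cite{BLMZ}. The gain in Section \ref{sec:4} is the one that lets a dispersing population persist in habitats that are all sinks \cite{JY,ERSS}. Here the comparisons of $f$ drive the switching, and this turns the instability into a means of convergence.

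\subsection{The model}

For a mixed pair, let $y_n=x^1_n-x^2_n$ be the \emph{gap}, and let $\sigma_n$ be the index of the follower. Thus $\sigma_n=1$ exactly when $f(x^1_n)>f(x^2_n)$. With the i.i.d.\ Gaussian vectors $\xi_n=-\eta^{\sigma_n}_n$, we have $y_{n+1}=\Phi_{\sigma_n}(y_n,\xi_n)$, where
\[
\Phi_1(y,\xi)=a_1y+s_1y\odot\xi,\qquad
\Phi_2(y,\xi)=a_2y+s_2\|y\|\xi/\sqrt d .
\]
For pure and mixed pairs alike, almost surely no coordinate of the gap ever vanishes. Each new position then has an everywhere positive conditional density, and any given null set is almost surely never visited. We state estimates for a deterministic initial state whose gap has no zero coordinate, and apply them at stopping times by the Markov property. Put
\begin{equation}\label{pi0}
\pi_0=\min_{i=1,2}\PP[\zeta\ge1+a_i\sqrt d/s_i].
\end{equation}

\begin{lemma}\label{L2}\
\begin{enumerate}
\item If $X$ has independent Gaussian coordinates whose variances sum to $v^2>0$, then $\E\|X\|^{-1/2}\le2v^{-1/2}$.
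\item Let $y_{n+1}=\Phi_{i_n}(y_n,\xi_n)$ for any adapted sequence $(i_n)$, and put $I_n=\log(\|y_{n+1}\|/\|y_n\|)$. Then $\E[e^{|I_n|/2}\mid\F_n]\le C$, and $\E(\sum_{n<\tau}|I_n|)^2\le C\,\E\tau^2$ for every stopping time $\tau$.
\item For a unit vector $g$, let $v_1=s_1\|g\odot y\|$ and $v_2=s_2\|y\|/\sqrt d$. Each of the events $\{\pm g\cdot\Phi_i(y,\xi)\ge v_i\}$ has probability at least $\pi_0$.
\item If $\E X\le-l<0$ and $\E X^2+\E e^{bX}\le B$ with $b>0$, then $\E e^{\theta X}\le1-\theta l/2$ for $0<\theta\le\theta_0(l,b,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $v_j^2$ be the variances. Convexity of $t\mapsto t^{-1/4}$ gives
\[
\|X\|^{-1/2}\le v^{-1/2}\sum_{v_j>0}(v_j/v)^2\,|X_j/v_j|^{-1/2},
\]
and $\E|b+\zeta|^{-1/2}\le\E|\zeta|^{-1/2}<2$ for all real $b$.

(2) For unit $y$ we have $\E\|\Phi_i(y,\xi)\|^2=a_i^2+s_i^2$ and, by (1), $\E\|\Phi_i(y,\xi)\|^{-1/2}\le2s_i^{-1/2}$. This gives the first bound. Hence $\sum_{n<\tau}|I_n|$ is at most $C\tau$ plus a stopped martingale with second moment at most $C\E\tau$.

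(3) The variable $g\cdot\Phi_i(y,\xi)$ is Gaussian with standard deviation $v_i$. By the Cauchy--Schwarz inequality its mean is at most $a_i\sqrt d\,v_i/s_i$ in absolute value.

(4) For $\theta\le b/2$, use $e^{\theta X}\le1+\theta X+\frac12\theta^2X^2\max(1,e^{bX/2})$.
\end{proof}

\section{Failure of pure pairs}\label{sec:3}

In this section we prove Theorem \ref{T1}(1). The proof uses no property of $f$.

\begin{theorem}\label{T3}
Consider a pure pair whose rule has exponent $\lambda\in\{\lambda_1,\lambda_2\}$. Let $f$ be Borel and $x^*\in\R^d$. If $\lambda\ne0$, then $\PP[p_n\to x^*]=0$. If $\lambda=0$, then almost surely $\limsup_n\|x^1_n-x^2_n\|=\infty$ and $p_n$ does not converge linearly to $x^*$.
\end{theorem}

\begin{proof}
In the isotropic case put $k=d$ and $z^i_n=x^i_n-x^*$. In the anisotropic case put $k=1$, and let $z^i_n$ be the first coordinate of $x^i_n-x^*$. Let
\[
r_n=\|z^1_n-z^2_n\|,\qquad b_n=\min_i\|z^i_n\|.
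\]
Both are almost surely positive. Given $\F_n$, the new value of $z$ for the follower differs from that of the leader by $r_n$ times an $\mathcal N_k(ae,s^2I/k)$ vector, where $e$ is a unit vector and $(a,s)$ are the parameters of the rule. So $\log r_n$ is a non-degenerate random walk with mean step $\lambda$.

Suppose that $\lambda\ge0$. Then $\limsup_nr_n=\infty$ and $n^{-1}\log r_n\to\lambda$. If $p_n\to x^*$, then $p_n\ne p_{n-1}$ infinitely often, and at those times $r_n\le\|p_n-p_{n-1}\|$. This is impossible for $\lambda>0$, and it excludes a linear rate for $\lambda=0$.

Suppose that $\lambda<0$. It suffices to show that $\mathcal E=\{b_n\to0\}$ is a null event. By Lemma \ref{L2}(4), there are $\theta\in(0,1]$ and $q<1$ with $\E[r_{n+1}^\theta\mid\F_n]\le qr_n^\theta$. The leader stays in place, so $b_{n+1}\ge b_n-r_{n+1}$. Therefore
\[
\PP[\mathcal E\mid\F_n]\le\PP\Big[\sum_{j>n}r_j^\theta\ge b_n^\theta\Bigm|\F_n\Big]\le\frac{(r_n/b_n)^\theta}{1-q}.
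\]
Define $\omega\in(0,1)$ by $\omega^\theta=(1-q)/2$. By L\'evy's zero--one law, almost surely on $\mathcal E$,
\begin{equation}\label{eventually}
r_n>\omega b_n\quad\text{for all large }n.
\end{equation}

Let $\mathcal A_n=\{r_{n+1}\le\omega b_n/2\}$ and $\mathcal B_n=\{b_{n+1}<b_n\}$. On $\mathcal B_n$ the follower lands in the ball of radius $b_n$ about the origin. The density of $\mathcal N_k(ae,s^2I/k)$ is bounded above, and is bounded below on the unit ball, uniformly in $e$. Thus
\[
\PP[\mathcal B_n\mid\F_n]\le C_d\min\{1,(b_n/r_n)^k\}\le C_d\,\PP[\mathcal A_n\mid\F_n].
\]
On $\mathcal E$, infinitely many $\mathcal B_n$ occur. By the conditional Borel--Cantelli lemma, almost surely on $\mathcal E$ infinitely many $\mathcal A_n$ occur as well. But $\mathcal A_n$ implies $b_{n+1}\ge b_n/2$, and so $r_{n+1}\le\omega b_{n+1}$. This contradicts \eqref{eventually} unless $\PP[\mathcal E]=0$.
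\end{proof}

\begin{remark}
The argument for $\lambda<0$ also applies to two agents of the same kind with different parameters, provided both exponents are negative. So, among contracting rules, different parameters cannot replace different kinds of noise. In dimension one the two kinds coincide in law, and hence the condition $d\ge2$ in Theorem \ref{T1}(3) is necessary.
\end{remark}

\section{Emergence of growth in mixed pairs}\label{sec:4}

In this section we study the mixed pair on the linear function $x\mapsto g\cdot x$, where $\|g\|=1$.

\subsection{The exponent}
For a unit vector $y$, the \emph{linear model} is
\[
Y_0=y,\quad Y_{n+1}=\Phi_{\hat\sigma_n}(Y_n,\xi_n),\qquad
\hat\sigma_n=\begin{cases}1,&n\ge1\text{ and }g\cdot Y_n>0,\\2,&\text{otherwise.}\end{cases}
\]
Let $0=\tau_0<\tau_1<\cdots$ be the times at which $\hat\sigma_n=2$. They divide time into \emph{rounds}. A round is one isotropic step followed by a possibly empty run of anisotropic steps. By Lemma \ref{L2}(3),
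\begin{equation}\label{tautail}
\PP[\tau_1>k]\le(1-\pi_0)^k.
\end{equation}
Put $\ell_k(g,y)=\E\log\|Y_{\tau_k}\|$.

\begin{proposition}\label{P4}
For each $g$ there is a number $\Lambda(g)$ such that $|\ell_k(g,y)-k\Lambda(g)|\le C_d$ for all $k$ and $y$. We define
\[
\Lambda=\inf_{\|g\|=1}\Lambda(g).
\]
Then $\Lambda\ge\min_{g,y}\ell_1(g,y)$, and this minimum is continuous in $(a_1,s_1,a_2,s_2)$.
\end{proposition}

\begin{proof}
By \eqref{tautail} and Lemma \ref{L2}(2), $\log\|Y_{\tau_1}\|$ is bounded in $L^2$, uniformly in $g,y$ and locally uniformly in the parameters. By homogeneity, $\Theta_j=Y_{\tau_j}/\|Y_{\tau_j}\|$ is a Markov chain on the sphere, and $\ell_k(g,y)=\sum_{j<k}\E\,\ell_1(g,\Theta_j)$.

The density of $Y_1$ is at least $c_d$ on the unit ball, and the rest of the round depends on $y$ only through $Y_1$. So the chain satisfies Doeblin's condition uniformly in $g$. It converges geometrically in total variation to an invariant law $\nu_g$. The two bounds follow with $\Lambda(g)=\int\ell_1(g,y)\,\nu_g(dy)$.

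For fixed $g$, $y$ and parameters, almost surely $\tau_1<\infty$ and $g\cdot Y_n\neq0$ for all $n\ge1$. For such noise, $\tau_1$ is locally constant and $Y_{\tau_1}$ is continuous in these data. The $L^2$ bound makes $\ell_1$ jointly continuous, and the last claim follows by compactness.
\end{proof}

\subsection{Conditions for growth}

\begin{theorem}\label{T4a}
Let $d\ge2$ and $a_1,a_2\in[0,1)$. Let $s_i^*$ be the smallest $s_i>0$ for which $\lambda_i=0$. If each $s_i$ is smaller than $s_i^*$ and sufficiently close to it, then $\lambda_1,\lambda_2<0<\Lambda$.
\end{theorem}

\begin{proof}
The exponent $\lambda_i$ is continuous in $s_i$. Jensen's inequality and Lemma \ref{L2}(1) give $\log(s_i/4)\le\lambda_i\le\frac12\log(a_i^2+s_i^2)$. Hence $s_i^*$ exists, and $\lambda_i<0$ for $s_i<s_i^*$.

For $z\ne0$, let $w_j=z_j^2/\|z\|^2$, and let $A_j$ be independent copies of $a_1+s_1\zeta$. Then
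\[
J(z):=\E\log\frac{\|\Phi_1(z,\xi)\|}{\|z\|}-\lambda_1
=\frac12\,\E\Big[\log\sum_jw_jA_j^2-\sum_jw_j\log A_j^2\Big].
\]
By strict concavity of the logarithm, $J(z)\ge0$, with strict inequality if $z$ has two non-zero coordinates. Summing the conditional means of the increments over one round gives
\[
\ell_1(g,y)=\lambda_2+\lambda_1\E[\tau_1-1]+\E\sum_{1\le n<\tau_1}J(Y_n).
\]
At $(s_1^*,s_2^*)$ this is at least $\E[J(Y_1);\,g\cdot Y_1>0]$, which is positive because $Y_1$ has a positive density. So $\min_{g,y}\ell_1>0$ at that point, and Proposition \ref{P4} gives $\Lambda>0$ nearby.
\end{proof}

\begin{theorem}[Unit drift]\label{T4b}
Let $a_1=a_2=0$ and $W_k=\xi_0\odot\cdots\odot\xi_{k-1}$. Then, for all $g$ and $y$,
\[
\Lambda=\ell_1(g,y)=\log(s_1s_2)-\chi_d,\qquad
\chi_d=-\sum_{k\ge1}2^{-k}\,\E\log\frac{\|W_k\|}{\sqrt d}.
\]
Moreover $\chi_d\ge0$, and $\chi_d\to0$ as $d\to\infty$.
\end{theorem}

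\begin{proof}
For $1\le k\le\tau_1$ we have $Y_k=s_2s_1^{k-1}W_k/\sqrt d$. The law of $(W_k)_{k\geq1}$ is unchanged when its terms are multiplied by arbitrary signs. Hence the signs of $g\cdot W_k$ are i.i.d., symmetric, and independent of $(\|W_k\|)_{k\ge1}$. So $\tau_1$ is independent of these norms, $\PP[\tau_1=k]=2^{-k}$, and $\E[\tau_1-1]=1$. This proves the formula.

The variable $\|W_k\|^2/d$ is an average of $d$ i.i.d.\ variables of mean one. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
-k\log s_*\le\E\log(\|W_k\|/\sqrt d)\le0.
\]
For fixed $k$, the logarithm tends to zero in probability as $d\to\infty$. It is uniformly integrable, since $\E\|W_k\|^2/d=1$ and $\E(\|W_k\|/\sqrt d)^{-1/2}\le2^k$ by Lemma \ref{L2}(1). Dominated convergence of the series completes the proof.
\end{proof}

\begin{remark}
Take $(\gamma^2,\bar\gamma^2)=(1.8,0.7)$ and fix a large $d$. By Theorem \ref{T4b} and Proposition \ref{P4}, we have $\lambda_1,\lambda_2<0<\Lambda$ for all $\gamma^1,\bar\gamma^1<1$ close enough to $1$. These parameters satisfy the standing Condition (3.1) of \cite{BHW}.
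\end{remark}

\section{Optimization by a mixed pair}\label{sec:5}

Throughout this section the pair is mixed, $\lambda_1,\lambda_2<0$, and $\nabla f$ is $L$-Lipschitz. We write $r=\|y_0\|$, and $t_k$ for the $k$-th time $n\ge1$ with $\sigma_n=2$. Using Lemma \ref{L2}(4), we fix $\theta\in(0,1]$ and $q<1$ such that
\begin{equation}\label{theta}
\E|a_1+s_1\zeta|^\theta\le q,\qquad \E\|\Phi_2(y,\xi)\|^\theta\le q\|y\|^\theta .
\end{equation}

\subsection{Estimates for rounds}
A pair with a small gap follows the linear model. The scale $1/\sqrt d$ in the next lemma leads to the nearly linear dependence on $d$.

\begin{lemma}\label{Lcouple}
Let $m\ge1$, $\delta\in(0,1)$ and $\sigma_0=2$. Suppose that $G>0$ and a unit vector $g$ satisfy
\[
\|\nabla f(p_0)-Gg\|+Lr\le\delta G/\sqrt d .
\]
Run the linear model with this $g$, with $Y_0=y_0/r$ and with the same noises. Outside an event of probability at most $C\delta^c$, we have $t_m=\tau_m$ and $y_n=rY_n$ for all $n\le t_m$.
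\end{lemma}

\begin{proof}
Put $D_n=\sum_{k=0}^n\|Y_k\|$. Let $n\geq 1$, and suppose that $\sigma_k=\hat\sigma_k$ for $k<n$. Then $y_k=rY_k$ for $k\le n$, and at time $n$ both agents lie within $r(D_n-1)$ of $p_0$. On the segment between them, $\|\nabla f-Gg\|\le\delta GD_n/\sqrt d$. Hence
\[
|f(x^1_n)-f(x^2_n)-Gr\,g\cdot Y_n|\le\delta GrD_n^2/\sqrt d .
\]
So $\sigma_n=\hat\sigma_n$ unless the event $\mathcal B_n=\{\sqrt d\,|g\cdot Y_n|\le\delta D_n^2\}$ occurs.

Let $U_n=(\sqrt d\,\|g\odot Y_n\|)^{-1/2}+\|Y_n\|^{-1/2}$. Given $\F_n$, the vector $\sqrt d\,g\odot Y_{n+1}$ and the scalar $\sqrt d\,g\cdot Y_{n+1}$ have the same total variance. It is $s_1^2d\|g\odot Y_n\|^2$ for an anisotropic step and $s_2^2\|Y_n\|^2$ for an isotropic one. By Lemma \ref{L2}(1),
\[
\E\big[U_{n+1}+(\sqrt d\,|g\cdot Y_{n+1}|)^{-1/2}\mid\F_n\big]\le CU_n .
\]
For $n=0$ the right side can be replaced by $C$, since the first step is isotropic. Thus $\E(\sqrt d\,|g\cdot Y_n|)^{-1/2}\le C^n$ for $n\ge1$. Also $\E D_n^2\le C^n$. Markov's inequality gives
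\[
\PP[\mathcal B_n]\le\PP[\sqrt d\,|g\cdot Y_n|\le\delta^{1/2}]+\PP[D_n^2\ge\delta^{-1/2}]\le C^n\delta^{1/4}.
\]
By \eqref{tautail}, the coupling fails with probability at most $C^k\delta^{1/4}+Ce^{-ck}$ for every $k$. Take $k$ to be the integer part of a small multiple of $\log(1/\delta)$.
\end{proof}

The coordinates of an anisotropic follower become very unequal. We next show that it nevertheless overtakes any non-critical leader. The reason is that the quadratic term of $f$ decays with exponent $2\lambda_1$, and the linear term only with exponent $\lambda_1$.

\begin{lemma}\label{Lrun}
Let $\sigma_0=1$ and $G=\|\nabla f(p_0)\|>0$, and put $Z=Lr^2/(G\min_j|y_{0,j}|)$. There is $\beta\in(0,1/4]$, depending only on $a_1,s_1$, such that
\[
\PP[t_1>k]\le Cd^2(1+Z^\beta)e^{-ck},\qquad k\ge0 .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(p_0)/G$, $w_0=y_0$ and $w_{n+1}=\Phi_1(w_n,\xi_n)$. Then $x^1_n=p_0+w_n$ for $n\le t_1$. Put $v_n=s_1\|g\odot w_n\|$ and
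\[
\mathcal A_n=\{g\cdot w_{n+1}\le-v_n\},\qquad
\mathcal B_n=\{L\|w_{n+1}\|^2>Gv_n\}.
\]
On $\mathcal A_n\setminus\mathcal B_n$ we have $f(p_0+w_{n+1})<f(p_0)$, so $t_1\le n+1$. By Lemma \ref{L2}(3), $\PP[\mathcal A_n\mid\F_n]\ge\pi_0$.

Let $M(t)=\E|a_1+s_1\zeta|^t=1+\lambda_1t+O(t^2)$. Choose $\beta\le 1/4$ so small that $\omega=\max\{M(\beta),M(2\beta)M(-\beta)\}<1$. Choose $j$ with $|g_j|\ge d^{-1/2}$, so that $v_n\ge s_1|w_{n,j}|/\sqrt d$. The coordinates of $(w_n)$ are independent products of i.i.d.\ factors. Hence
\[
\PP[\mathcal B_n]\le\Big(\frac{L\sqrt d}{s_1G}\Big)^\beta\sum_{i=1}^d
\E\big[|w_{n+1,i}|^{2\beta}|w_{n,j}|^{-\beta}\big]\le Cd^2Z^\beta\omega^n .
\]
The claim follows from $\PP[t_1>2k]\le(1-\pi_0)^k+\sum_{n=k}^{2k-1}\PP[\mathcal B_n]$.
\end{proof}

\subsection{Convergence for a positive exponent}
Assume that $\Lambda>0$. By Proposition \ref{P4} we can fix $m\ge1$ and $\ell>0$ such that
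\begin{equation}\label{H}
\lambda_2\le-\ell,\qquad\ell_m(g,y)\ge\ell\quad\text{for all unit vectors }g,y .
\end{equation}
The numbers $\theta,q$ in \eqref{theta} can then be chosen to depend only on $a_i,s_i,\ell$.

The following setting covers both $\mathcal P(\mu,L)$ and general smooth functions. Let $\underline f\le\inf f$ and $0<\mu\le L$, and put
\[
u(x)=\sqrt{(f(x)-\underline f)/\mu},\qquad u_n=u(p_n),\qquad\kappa=L/\mu,\qquad\cL=\log(ed\kappa).
\]
We assume that $u_0>0$ and
\begin{equation}\label{D}
\operatorname{diam}\{x: f(x)\le f(p_0),\ u(x)\le t\}\le3t\qquad\text{for all }t>0 .
\end{equation}
Then $u$ has at most one zero, so almost surely $u_n>0$ for all $n$. We follow the pair until the time
\[
T_*=\inf\{n\ge0:\|\nabla f(p_n)\|<\mu u_n\}.
\]
For $n\le T_*$ we measure progress by the non-decreasing quantity
\[
Q(n)=\min\{1,\log(u_0/u_n)\}\quad(n<T_*),\qquad Q(T_*)=1 .
\]
In the next three statements, $\sigma_0=2$ and $T_*>0$. We write $\pi=\PP[\sigma_1=1]$ for the probability that the isotropic agent overtakes in the first step.

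\begin{lemma}\label{Llength}
We have $\E(t_m\wedge T_*)^2\le C\cL^2$.
\end{lemma}

\begin{proof}
By the Markov property and Minkowski's inequality, it suffices to treat $m=1$. On $\mathcal S=\{t_1\wedge T_*>1\}$ we have $p_1=x^2_1$ and $\|\nabla f(p_1)\|\ge\mu u_1$. So the quantity $Z$ of Lemma \ref{Lrun}, evaluated at time $1$, satisfies
\[
Z\le\kappa\cdot\frac{\|y_1\|^2}{r^2}\cdot\frac r{u(x^2_1)}\cdot\frac r{\min_j|y_{1,j}|}\qquad\text{on }\mathcal S .
\]
Each coordinate of $x^2_1$ and of $y_1$ has density at most $\sqrt d/(s_2r)$. Hence, on $\mathcal S$, the three fractions exceed $b$ with probabilities at most $C/b$, $C\sqrt d/b$ and $Cd^{3/2}/b$. The second bound uses \eqref{D}. Thus $\PP[\mathcal S,\,Z>\kappa b^3]\le Cd^2/b$. Since $3\beta<1$, we get $\E[Z^\beta;\mathcal S]\le C\kappa d^2$. Lemma \ref{Lrun} now gives $\PP[t_1\wedge T_*>k]\le C\kappa d^4e^{-ck}$, which implies the claim.
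\end{proof}

Overtaking can lengthen the gap even when $f$ barely decreases. The next lemma shows that, unless the gap is small, a likely overtaking brings a definite decrease.

\begin{lemma}\label{Lprogress}
If $\delta\in(0,1)$ and $r\ge\delta u_0/(\kappa\sqrt d)$, then $\E Q(1)\ge c\,\delta\pi^2/(d\kappa)$.
\end{lemma}

\begin{proof}
Write $x^2_1=\bar x+\varsigma\eta$, where $\eta\sim\mathcal N_d(0,I)$ and $\varsigma=s_2r/\sqrt d$, and let $\nu$ be its law. Put $\epsilon=\mu u_0/2$, so that $\varsigma\ge2s_2\delta\epsilon/(Ld)$. Let
\[
S=\{x:f(x)<f(p_0),\ \|\nabla f(x)\|\ge\epsilon\}.
\]
If $\sigma_1=1$ and $x^2_1\notin S$, then $T_*=1$ or $u_1<u_0/2$, and so $Q(1)\ge\log2$. We may therefore assume that $\nu(S)\ge\pi/2>0$.

We push $S$ slightly downhill and show that it keeps much of its mass. For $t\in(0,1)$ define
\[
v(x)=\frac{\nabla f(x)}{\max\{\epsilon,\|\nabla f(x)\|\}},\qquad
\alpha=\frac{t\epsilon}{Ld},\qquad\phi(x)=x-\alpha v(x).
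\]
The field $v$ is the projection of $\nabla f/\epsilon$ onto the unit ball, so it is $(L/\epsilon)$-Lipschitz. Hence $\phi$ is injective and Lipschitz, with Jacobian at least $(1-t/d)^d\ge1-t$ almost everywhere. At $x=\bar x+\varsigma\eta$, the ratio of the density of $\nu$ at $\phi(x)$ to that at $x$ is $e^W$, where
\[
W=(\alpha/\varsigma)\,\eta\cdot v(x)-\alpha^2\|v(x)\|^2/(2\varsigma^2).
\]
Comparing $v(x)$ with $v(\bar x)$ gives $\E|\eta\cdot v(x)|\le1+L\varsigma d/\epsilon$. Therefore $\E|W|\le\alpha/\varsigma+t+(\alpha/\varsigma)^2$, where $\alpha/\varsigma\le t/(2s_2\delta)$. Take $t=c\delta\pi$ with $c$ small. The change of variables formula gives
\[
\nu(\phi(S))\ge\E[(1-t)e^W;\,x\in S]\ge\nu(S)-t-\E|W|\ge\pi/4 .
\]

For $x\in S$ we have $f(\phi(x))\le f(x)-\alpha\epsilon+L\alpha^2/2\le f(p_0)-\alpha\epsilon/2$. So $x^2_1\in\phi(S)$ implies $u_1^2\le u_0^2(1-t/(8d\kappa))$, and hence $Q(1)\ge t/(16d\kappa)$.
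\end{proof}

For numbers $R$ and $\delta$ chosen below, define the normalized log-gap
\[
h_n=\log\frac{\kappa\sqrt d\,\|y_n\|}{\delta u_n}.
\]
A \emph{block} started at time $0$ ends at $n_1=t_m\wedge T_*$ if $h_0<0$, and at $n_1=t_1\wedge T_*$ otherwise. Put
\[
X=\log(\|y_{n_1}\|/r),\qquad Q=Q(n_1),\qquad
\Delta=|h_0+X-R|\,\mathbf 1_{\{n_1<T_*\}}-|h_0-R| .
\]
Note that $\Delta\le|X|$. By Lemmas \ref{L2}(2) and \ref{Llength},
\begin{equation}\label{second}
\E n_1^2+\E X^2\le C\cL^2 .
\end{equation}

\begin{proposition}[Drift inequality]\label{Pdrift}
There are $R\le C$, $\delta=c\cL^{-C}$ and $K\in[1,Cd\kappa\cL^C]$, independent of the state, such that $\E[KQ-\Delta]\ge\ell/2$.
\end{proposition}

\begin{proof}
Let $\psi(x)=x+2(-x-R)^+$. Then $|\psi(x)|\le|x|$, $\psi(x)\le x+2x^2/R$, and
\begin{equation}\label{psi}
|b+x|-b\le\psi(x)\qquad\text{for all }b\ge R .
\end{equation}
The variables $\hat X=\log\|Y_{\tau_m}\|$ and $I_0=\log(\|y_1\|/r)$ have second moments at most $C$. By \eqref{H} we can fix $R\le C$ such that
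\[
\E\psi(-\hat X)\le-3\ell/4,\qquad\E\psi(I_0)\le-3\ell/4 .
\]
Write $\nabla f(p_0)=Gg$ with $\|g\|=1$. Since $G\ge\mu u_0$, we have $Lr\le e^{h_0}\delta G/\sqrt d$.

\smallskip\noindent
\emph{Case 1: $h_0<0$.} Lemma \ref{Lcouple} applies. Where the coupling holds, \eqref{psi} gives $\Delta\le\psi(-\hat X)$, whether or not $n_1=T_*$. Elsewhere $\Delta\le|X|$. By \eqref{second} and the Cauchy--Schwarz inequality,
\[
\E\Delta\le-3\ell/4+C\cL\,\delta^{c}\le-\ell/2
\]
for a suitable $\delta=c\cL^{-C}$.

\smallskip\noindent
\emph{Case 2: $h_0>2R$.} We have $X=I_0$ unless $\sigma_1=1$. So \eqref{second} gives $\E|X-I_0|\le C\cL\sqrt\pi$. By \eqref{psi} and Young's inequality,
\[
\E\Delta\le-3\ell/4+C\cL\sqrt\pi\le-\ell/2+C\cL^4\pi^2 .
\]

\smallskip\noindent
\emph{Case 3: $0\le h_0\le2R$.} Since $x^2_1=p_0-y_1$, we have
\[
f(x^2_1)\le f(p_0)-G\,g\cdot y_1+L\|y_1\|^2/2.
\]
The event $g\cdot y_1\ge s_2r/\sqrt d$ has probability at least $\pi_0$. By Markov's inequality, the event $L\|y_1\|^2\ge Gs_2r/\sqrt d$ has probability at most $Ce^{2R}\delta$. After decreasing the constant $c$ in $\delta$, we obtain $\pi\ge\pi_0/2$. Hence $\E\Delta\le C\cL\le-\ell/2+C\cL^4\pi^2$.

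\smallskip
In Cases 2 and 3, Lemma \ref{Lprogress} gives $\pi^2\le Cd\kappa\delta^{-1}\E Q$. So $K=Cd\kappa\cL^4/\delta$ works in all three cases.
\end{proof}

\begin{theorem}\label{T5a}
Suppose that $\lambda_1,\lambda_2<0<\Lambda$. The following hold with $\mathcal C(\kappa)=Cd\kappa\log^C(ed\kappa)$.
\begin{enumerate}
\item Let $f\in\mathcal P(\mu,L)$. Then \eqref{rate} holds almost surely. From a state with $\sigma_0=2$ and $u_0^2=(f(p_0)-f(x^*))/\mu>0$, the expected number of iterations needed to reduce $f(p_n)-f(x^*)$ by a factor $\varepsilon\in(0,1)$ is at most
\[
\mathcal C(L/\mu)\,\big(1+\log(1/\varepsilon)+|\log(r/u_0)|\big).
\]
\item Let $f$ have an $L$-Lipschitz gradient and bounded sub-level sets. Then $\liminf_n\|\nabla f(p_n)\|=0$ almost surely. From a state with $\sigma_0=2$ and $\nabla f(p_0)\neq0$, and for all small $\varepsilon$, the first $n$ with $\|\nabla f(p_n)\|<\varepsilon$ has expectation at most
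\[
\mathcal C\big(2L(f(p_0)-\min f)/\varepsilon^2\big).
\]
\end{enumerate}
If $a_1=a_2=0$ and \eqref{window} holds, then the hypothesis is satisfied for all $d\ge d_0(s_1,s_2)$, and $C$ depends only on $s_1,s_2$.
\end{theorem}

\begin{proof}
\emph{Step 1: summing over blocks.} Work under \eqref{D}, with $\sigma_0=2$ and $T_*>0$. Start a new block whenever one ends before $T_*$. Let block $k$ run from $n_k$ to $n_{k+1}$, where $n_0=0$. Denote its variables by $X_k,Q_k,\Delta_k$, and put $\Psi_k=|h_{n_k}-R|$.

If $n_{k+1}<T_*$, then $h_{n_{k+1}}=h_{n_k}+X_k+\log(u_{n_k}/u_{n_{k+1}})$. In that case
\[
KQ_k-\Delta_k\le\Psi_k-\Psi_{k+1}+(K+1)\log(u_{n_k}/u_{n_{k+1}}).
\]
In every case $KQ_k-\Delta_k\le K+\Psi_k$. So, whenever $n_j<T_*$,
\begin{equation}\label{sum}
\sum_{k=0}^{j}(KQ_k-\Delta_k)\le\Psi_0+K+(K+1)\log(u_0/u_{n_j}).
\end{equation}
By Proposition \ref{Pdrift}, each summand has conditional mean at least $\ell/2$.

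For $\rho\in(0,1)$ let $T_\rho=T_*\wedge\inf\{n:u_n\le\rho u_0\}$, and let $k_\rho$ be the number of blocks started before $T_\rho$. Take expectations in \eqref{sum} over the first $k_\rho\wedge j$ blocks and let $j\to\infty$. This gives $(\ell/2)\E k_\rho\le\Psi_0+K+(K+1)\log(1/\rho)$. Each block has conditional mean length at most $C\cL$, and $\Psi_0\le|\log(r/u_0)|+C\cL$. Therefore
\begin{equation}\label{hit}
\E T_\rho\le Cd\kappa\cL^C\big(1+\log(1/\rho)\big)+C\cL\,|\log(r/u_0)| .
\end{equation}

\emph{Step 2: the leader in (1).} Take $\underline f=f(x^*)$. By \eqref{PL}, condition \eqref{D} holds and $T_*=\infty$. The expectation bound is \eqref{hit} with $\rho=\sqrt\varepsilon$.

For the almost sure rate, Lemma \ref{Lrun} allows us to assume that $\sigma_0=2$. Now $|\Delta_k|\le|X_k|$, so by \eqref{second} the summands in \eqref{sum} and the block lengths have bounded conditional second moments. The strong law for martingales gives
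\[
\liminf_{j\to\infty}\frac1j\log\frac{u_0}{u_{n_j}}\ge\frac\ell{2(K+1)},\qquad
\limsup_{j\to\infty}\frac{n_j}j\le C\cL .
\]
Since $u_n$ is non-increasing, $\limsup_nn^{-1}\log u_n\le-2b$ with $b=c/(K\cL)$. We decrease $c$ so that $qe^{\theta b}\le1$. Note that $\|p_n-x^*\|\le\sqrt2\,u_n$.

\emph{Step 3: the follower in (1).} Put $H_n=\sum_j|y_{n,j}|^\theta$ if $\sigma_n=1$, and $H_n=\|y_n\|^\theta$ if $\sigma_n=2$. Then $\|y_n\|^\theta\le H_n\le d\|y_n\|^\theta$. If $\sigma_{n+1}\ne\sigma_n$, both agents lie in $\{f\le f(p_n)\}$ at time $n+1$, so $\|y_{n+1}\|\le3u_n$. Together with \eqref{theta}, this gives
\[
\E[e^{\theta b(n+1)}H_{n+1}\mid\F_n]\le e^{\theta bn}H_n+d\,e^{\theta b(n+1)}(3u_n)^\theta .
\]
The last term is almost surely summable. A non-negative process that is a supermartingale up to a non-negative, adapted, almost surely summable error converges almost surely \cite{RS}. Hence $e^{bn}\|y_n\|$ is bounded, and \eqref{rate} follows.

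\emph{Step 4: proof of (2).} Let $B=f(p_0)-\min f$ and $D=\operatorname{diam}\{f\le f(p_0)\}$. Take $\varepsilon\le\min\{\|\nabla f(p_0)\|,B/D\}$, and set
\[
\underline f=\min f-B,\qquad\mu=\varepsilon^2/(2B).
\]
Then $\mu\le L$, because $\|\nabla f(p_0)\|^2\le2LB$. On $\{f\le f(p_0)\}$ we have $D\le\sqrt2B/\varepsilon\le u\le2B/\varepsilon$. Consequently \eqref{D} holds, $\mu u_n\le\varepsilon$, and $T_{1/2}=T_*>0$. At time $T_*$ the gradient is smaller than $\varepsilon$. For small $\varepsilon$ we also have $|\log(r/u_0)|\le\cL$, so \eqref{hit} gives the expectation bound.

From any time $n$ with $\nabla f(p_n)\ne0$, a state with $\sigma=2$ is almost surely reached, by Lemma \ref{Lrun}. So $\inf_{k\ge n}\|\nabla f(p_k)\|=0$ almost surely for every $n$.

\emph{Step 5: unit drift.} Under \eqref{window}, $\lambda_1=\log(s_1/s_*)<0$, $\lambda_2\le\log s_2<0$ and $\pi_0=\PP[\zeta\ge1]$. By Theorem \ref{T4b}, for large $d$ condition \eqref{H} holds with $m=1$ and $\ell=\min\{\log(1/s_2),\frac12\log(s_1s_2)\}$. None of $\pi_0,m,\ell$ depends on $d$.
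\end{proof}

\begin{remark}
The factor $d$ is unavoidable, by the counting argument of \cite{TG}. Fix the initial data and the noises. Then $p_n$ is determined by $n+1$ comparisons, so it takes at most $2^{n+1}$ values as $f$ varies. For $f(x)=\|x-x^*\|^2$ with an independent $x^*$ uniform in the unit ball, this gives $\PP[\|p_n-x^*\|\le\varepsilon]\le2^{n+1}\varepsilon^d$. The same bound holds for any method that sees one binary comparison per iteration.
\end{remark}

\subsection{Premature convergence for a negative exponent}
The following converse completes the proof of Theorem \ref{T1}.

\begin{theorem}\label{T5b}
Suppose that $\lambda_1,\lambda_2,\Lambda<0$, and let $f$ be strongly convex with Lipschitz gradient. Then $\PP[\lim_nf(p_n)>\min f]>0$.
\end{theorem}

\begin{proof}
Almost surely the minimizer $x^*$ is never visited, so all $t_k$ are finite by Lemma \ref{Lrun}. By Proposition \ref{P4}, there are $g$ and $m$ with $\ell_m(g,y)\le-2$ for all $y$.

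Start from any state with $\sigma_0=2$. By \eqref{theta}, $\E\|y_1\|^\theta\le r^\theta$, and $\sum_j|y_{n\wedge t_1,j}|^\theta$ is a supermartingale for $n\ge1$. Hence $\E\|y_{t_1}\|^\theta\le dr^\theta$. Also $\|p_{t_1}-p_0\|\le\|y_1\|+\|y_{t_1}\|$. Iterating and using Jensen's inequality, we get
\begin{equation}\label{moment}
\E\|y_{t_m}\|^\vartheta+\E\|p_{t_m}-p_0\|^\vartheta\le C_dr^\vartheta,\qquad0<\vartheta\le\theta .
\end{equation}
In the same way $\E\|Y_{\tau_m}\|^\theta\le C_d$. So Lemma \ref{L2}(4) provides $\vartheta\le\theta/2$ with $\E\|Y_{\tau_m}\|^\vartheta\le1-\vartheta$ for all $y$.

For $G>0$ let $\bar x$ minimize $f(x)-Gg\cdot x$. Then $\nabla f(\bar x)=Gg$, and $\bar x\to x^*$ as $G\to0$. By Lemma \ref{Lcouple}, \eqref{moment} and the Cauchy--Schwarz inequality, there is $\delta\le1/2$ such that
\[
\E\|y_{t_m}\|^\vartheta\le(1-\vartheta/2)r^\vartheta
\qquad\text{whenever}\quad\|p_0-\bar x\|+r\le\varrho:=\frac{\delta G}{L\sqrt d}.
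\]
With $C_d\geq1$ from \eqref{moment}, define $V=\|p-\bar x\|^\vartheta+(2C_d/\vartheta)\|y\|^\vartheta$ for a state with leader $p$ and gap $y$. If $V\le\varrho^\vartheta$, then $\|p-\bar x\|+\|y\|\le\varrho$. So $V$, observed every $m$ rounds, is a non-negative supermartingale until it exceeds $\varrho^\vartheta$.

From a state with $\sigma=2$ and $V\le\varrho^\vartheta/2$, it therefore never exceeds that level, with probability at least $1/2$. On this event $\|\nabla f(p)\|\ge G/2$ at all observation times, and so
\[
\lim_nf(p_n)-\min f\ge G^2/(8L).
\]

It remains to reach such a state. Condition on the state at the first time $n$ with $\sigma_n=2$, and choose $G$ so small that $f(\bar x)<f(p_n)$. With positive probability, agent $2$ lands in a prescribed small open ball about $\bar x$ and becomes the leader. The gradient does not vanish there. So, with positive probability, agent $1$ then lands at a better point of the same ball. If the ball is small enough, the resulting state has $\sigma=2$ and $V\le\varrho^\vartheta/2$.
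\end{proof}

\section{Conclusion}\label{sec:6}

Mixing the two diffusions of DCBO changes what the algorithm can do. No pure pair converges to a given minimizer. A mixed pair with $\lambda_1,\lambda_2<0<\Lambda$ does so linearly on all of $\mathcal P(\mu,L)$, without knowing $\mu$ or $L$. Since only comparisons are used, the same holds for strictly increasing transformations of these functions.

Several questions remain open. The separation is proved only for $N=2$, and the critical case $\Lambda=0$ is not covered. For multimodal objectives we obtain approximate stationarity, not global optimality. The constant in \eqref{rate} is shown to be independent of $d$ only for unit drift. We have also not determined the sign of $\Lambda$ for the parameters $(0.5,1,0.4,0.7)$ used in the benchmarks of \cite{BHW}.

\end{document}
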